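\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{question}{Question}
\newtheorem*{remark}{Remark}

\newcommand{\dfs}{\dim_{FS}}
\newcommand{\dpd}{\dim_{PD}}

\title{A Short Proof of the Separation of\\ Pushdown and Finite-State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doty and Nichols proved that each rational $d$ with $0<d<1$ is the finite-state dimension of a binary sequence of pushdown dimension at most $d/2$. We give a short proof of this theorem, for the same sequence, directly from the definitions. The original argument finds the finite-state dimension by way of entropy rates, normal sequences and changes of alphabet. Here the lower bound is a single application of the inequality between the arithmetic and geometric means.
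\end{abstract}

\section{Introduction}

Hausdorff dimension \cite{hausdorff} can be described by a betting game. As Lutz \cite{lutz} showed, the dimension of a set of sequences records how unfair the payoffs may become while some gambler still gets rich on every member of the set. If the gambler must be a finite automaton, the game assigns to an individual sequence $S$ its finite-state dimension $\dfs(S)$ \cite{fsd}. If the automaton also has a stack, the result is the pushdown dimension $\dpd(S)$ \cite{dn}.

Doty and Nichols \cite{dn} proved that a stack can halve the dimension. For each rational $0<d<1$ they built a binary sequence $C'$ with $\dfs(C')=d$ and $\dpd(C')\le d/2$. Each stage of $C'$ consists of a list of words, a marker, and the same list backwards, so a gambler with a stack can predict the second half of every stage. Most of their work goes into the finite-state dimension. They express it as an entropy rate, following Ziv and Lempel \cite{zl}, and start from a normal sequence of Champernowne type \cite{champernowne}. They then follow normality through reversal and splicing, and dimension through the insertion of markers and two changes of alphabet.

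We prove the same theorem without entropy rates or normality. A finite-state gambler has just one probability distribution per state to spread over the words of a given length. The probabilities that it gives to the words listed in $C'$ therefore have a small sum, and so they have a very small product. This argument does not see the order of the words or the markers between them, so reversal, splicing and markers need no lemmas of their own. The proof is self-contained.

The passage from a sum to a product is a classical device. It is the convexity step in Ziv's inequality, from the analysis of Lempel--Ziv compression \cite[Section 13.5]{ct}, \cite{pwz}. Closest to our use of it is the work of Gu, Lutz and Moser \cite{glm}, who bound the finite-state dimension of a concatenation of distinct numerals by counting the numerals on which a gambler can win. Kozachinskiy and Shen \cite{ks} treat related concatenations using automatic complexity. The sequence $C'$, the pushdown strategy and the simulation of block bets by bit bets are taken from \cite{dn}. Our contribution is the direct argument that replaces the rest of that proof.

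Reversed words also underlie later separations. Albert, Mayordomo and Moser \cite{amm} obtain binary sequences with pushdown dimension at most $1/2$ and finite-state dimension arbitrarily close to $1$, by analyzing their Lempel--Ziv parsing and invoking the universality of that algorithm. Carton and Perifel \cite{cp} compress a normal sequence over a large enough alphabet with a deterministic pushdown transducer. Cifuentes, Figueira, Bendersky and Moron \cite{cfbm} give a similar separation for the rate of prediction errors.

Section \ref{prelim} fixes notation and Section \ref{dimension} recalls the two dimensions. Section \ref{separation} gives three lemmas and the theorem, and Section \ref{conclusion} has closing comments. The lemmas are proved in the appendix.

\section{Preliminaries}
\label{prelim}

Logarithms are to base $2$. For a finite alphabet $\Sigma$, the set of strings of length $k$ is $\Sigma^k$, the set of all finite strings is $\Sigma^*$, and $\Delta_{\mathbb Q}(\Sigma)$ is the set of probability distributions on $\Sigma$ with rational values. The empty string is $\lambda$, and $w^k$ is $k$ copies of $w$ in a row. The first $n$ bits of a binary sequence $S$ form the string $S_n$.

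The only inequality we need is that of the arithmetic and geometric means: for $y_1,\dots,y_m\ge0$,
\[
y_1\cdots y_m\le\Bigl(\frac{y_1+\dots+y_m}{m}\Bigr)^m .
\]

\section{Dimension}
\label{dimension}

\subsection{Gamblers}

\begin{definition}[finite-state gambler \cite{feder,fsd}]
An \emph{FSG} over $\Sigma$ has a finite state set $Q$, a start state, a transition function $\delta:Q\times\Sigma\to Q$, and a betting function $\beta:Q\to\Delta_{\mathbb Q}(\Sigma)$. In state $q$ it stakes the fraction $\beta(q)(a)$ of its capital on $a$ being the next character.
\end{definition}

In \cite{dn} a transition may be undefined. Filling in such transitions changes no bet along a run that is defined, so we take $\delta$ to be total.

\begin{definition}[pushdown gambler \cite{dn}]
A \emph{PDG} over $\Sigma$ is a deterministic pushdown automaton with state set $Q$ and stack alphabet $\Gamma$, together with a betting function $\beta:Q\times\Gamma\to\Delta_{\mathbb Q}(\Sigma)$. Its bets and transitions depend on the state and on the top stack symbol. The stack initially holds only a bottom symbol $z$, which is never removed.
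\end{definition}

A PDG may make $\lambda$-transitions, which read no input and place no bet. The ones we construct make none.

For a gambler $M$ of either kind, let $p_M(w)$ be the product of the fractions that $M$ stakes on the successive characters of $w$, or $0$ if $M$ fails to read $w$. The \emph{loss} of $M$ on $w$ is
\[
L_M(w)=-\log p_M(w)\in[0,\infty].
\]
Thus a winning stake of the fraction $y$ adds $\log(1/y)$ to the loss.

\subsection{Finite-state and pushdown dimension}

The \emph{$s$-gale} of a gambler $M$ over $\{0,1\}$ is the function $w\mapsto 2^{s|w|}p_M(w)$. The gambler \emph{$s$-succeeds} on $S$ if this function is unbounded on the prefixes of $S$.

\begin{definition}[dimension \cite{fsd,dn}]
For a binary sequence $S$, $\dfs(S)$ is the infimum of the $s\ge0$ for which some FSG $s$-succeeds on $S$. The same infimum for PDGs is $\dpd(S)$.
\end{definition}

The $s$-gale takes the value $2^{sn-L_M(S_n)}$ at $S_n$. It is therefore unbounded if $s>\liminf_n L_M(S_n)/n$, and it tends to $0$ if $s<\liminf_n L_M(S_n)/n$. This gives the familiar log-loss form of the definitions (compare \cite{hitchcock}):
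\begin{equation}
\label{eq-loss}
\dfs(S)=\inf_{\text{FSGs }G}\ \liminf_{n\to\infty}\frac{L_G(S_n)}{n},
\qquad
\dpd(S)=\inf_{\text{PDGs }P}\ \liminf_{n\to\infty}\frac{L_P(S_n)}{n}.
\end{equation}

\section{Finite-state versus pushdown dimension}
\label{separation}

\subsection{The marked Champernowne sequence}

Fix a rational $0<d<1$, and choose a positive integer $l$ for which $dl$ is an integer. Call the elements of $\{0,1\}^l$ \emph{blocks}. The block $c=1^l$ is the \emph{marker}. Choose any set $A$ of $K=2^{dl}$ blocks other than $c$, which is possible because $2\le K<2^l$.

Let $\alpha_k$ be the concatenation of all the strings in $A^k$, in lexicographic order. Put $x_k=\alpha_k^k$, and let $\overline{x_k}$ consist of the blocks of $x_k$ in reverse order. (A remark in the appendix covers reversal bit by bit as well.) The sequence of Doty and Nichols is
\[
C'=x_1\,c\,\overline{x_1}\ \ x_2\,c\,\overline{x_2}\ \ x_3\,c\,\overline{x_3}\ \cdots,
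\]
regarded as a binary sequence. We call $x_k\,c\,\overline{x_k}$ its $k$th \emph{stage}.

\subsection{Finite-state gambling on a list of words}

Cut $x_k$ and $\overline{x_k}$ into consecutive pieces of $k$ blocks each, and call these pieces the \emph{words} of stage $k$. Since reversal permutes $A^k$, each element of $A^k$ occurs exactly $2k$ times as a word of stage $k$. This count is what drives the lower bound.

\begin{lemma}
\label{lem-lower}
$\dfs(C')\ge d$.
\end{lemma}

\subsection{Gambling on blocks}

The gamblers for the upper bounds are easiest to describe when they bet on a whole block at a time.

\begin{lemma}
\label{lem-blocks}
Let $M$ be an FSG, or a PDG without $\lambda$-transitions, over the alphabet $\{0,1\}^l$. Some gambler of the same kind over $\{0,1\}$ has the same loss as $M$ on every string of blocks.
\end{lemma}

A gambler that bets almost uniformly on $A$ loses about $dl$ per block. With a stack it can avoid this loss on the second half of each stage.

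\begin{lemma}
\label{lem-upper}
$\dfs(C')\le d$ and $\dpd(C')\le d/2$.
\end{lemma}

Lemmas \ref{lem-lower} and \ref{lem-upper} together are the main theorem.

\begin{theorem}[Doty and Nichols \cite{dn}]
\label{thm-main}
For every rational $0<d<1$, the binary sequence $C'$ satisfies
\[
\dfs(C')=d\qquad\text{and}\qquad\dpd(C')\le\tfrac12 d=\tfrac12\dfs(C').
\]
\end{theorem}

\section{Conclusion}
\label{conclusion}

The separation comes down to a count of words and two explicit gamblers. The proof uses neither the lexicographic order nor the fact that $K$ is a power of $2$. It applies unchanged to any ordering of each $A^k$ and any $2\le K<2^l$, with $d=(\log K)/l$.

The factor $1/2$ appears because the pushdown gambler pays for each block when it pushes it and then predicts one block for free when it pops it. Our argument does not show that every pushdown gambler is limited in this way, so it does not answer the following question from \cite{dn}.

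\begin{question}
Does $\dpd(S)\ge\frac12\dfs(S)$ hold for every sequence $S$?
\end{question}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-lower}]
Let $G$ be an FSG over $\{0,1\}$ with state set $Q$, and write $p_q$ for the function $p_G$ when $G$ is started in state $q$. Since each bet is a probability distribution, $p_q$ sums to $1$ over the binary strings of any fixed length.

Take a prefix $C'_n$ whose last bit lies in stage $k\ge2$. Let $u_1,\dots,u_m$ be the words that it contains completely, listed with repetitions, and let $q_i$ be the state in which $G$ begins reading $u_i$. No string occurs more than $2j$ times as a word of stage $j$, so
\[
\sum_{i=1}^m p_{q_i}(u_i)\ \le\ \sum_{j=1}^k 2j\sum_{q\in Q}\ \sum_{u\in\{0,1\}^{jl}}p_q(u)\ =\ k(k+1)|Q|.
\]
The stakes on the bits outside these words are at most $1$. Hence, by the inequality of the means,
\[
p_G(C'_n)\ \le\ \prod_{i=1}^m p_{q_i}(u_i)\ \le\ \Bigl(\frac{k(k+1)|Q|}{m}\Bigr)^{m}.
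\]

The prefix contains all of stage $k-1$, so $m\ge K^{k-1}=2^{(k-1)dl}$. It is covered by $m+1$ words of at most $kl$ bits each and $k$ markers, so $n\le(m+2)kl$. For all large $n$ we therefore have
\[
\frac{L_G(C'_n)}{n}\ \ge\ \frac{m}{m+2}\cdot\frac{(k-1)dl-\log\bigl(k(k+1)|Q|\bigr)}{kl}.
\]
As $n\to\infty$, both $k$ and $m$ tend to infinity, and the right side tends to $d$. Now apply \eqref{eq-loss}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-blocks}]
The new gambler stores the state of $M$ and the part $v$ of the current block read so far. Let $\pi$ be the bet of $M$ on this block, and let $\pi(v)$ be its total stake on the blocks that begin with $v$. The new gambler stakes $\pi(vb)/\pi(v)$ on the bit $b$, or $1/2$ if $\pi(v)=0$. It leaves the stack alone until the last bit of the block, when it makes the transition of $M$. The product of its stakes along a block $a$ telescopes to $\pi(a)$.
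\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-upper}]
By Lemma \ref{lem-blocks} we may bet on blocks. Fix a rational $0<\epsilon<1$, and let $\pi$ be the bet that stakes $\epsilon$ on $c$ and $(1-\epsilon)/K$ on each block of $A$. This bet loses $\log(1/\epsilon)$ on a marker and
\[
h=dl-\log(1-\epsilon)
\]
on a block of $A$. Let $G$ be the one-state FSG that always bets $\pi$. Let $P$ be the following PDG, with stack alphabet $A\cup\{z\}$, states \textsf{push} and \textsf{pop}, and start state \textsf{push}.
\begin{itemize}
\item If the state is \textsf{pop} and the top symbol is a block $a\in A$, then $P$ stakes everything on $a$, reads a block, pops $a$, and stays in \textsf{pop}.
\item Otherwise $P$ bets $\pi$ and reads a block. If the block is in $A$, it pushes the block and enters \textsf{push}. If not, it leaves the stack alone and enters \textsf{pop}.
\end{itemize}
If $P$ begins stage $k$ with only $z$ on its stack, it bets $\pi$ throughout $x_kc$ and pushes $x_k$. It then predicts $\overline{x_k}$ with no loss, and is left with only $z$ again. By induction this happens in every stage.

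Let $N$ be the number of blocks in $x_1\cdots x_k$. The first $k$ stages have $n=(2N+k)l$ bits, and
\[
L_G(C'_n)=2Nh+k\log(1/\epsilon),\qquad L_P(C'_n)=Nh+k\log(1/\epsilon).
\]
Since $N\ge K^k$, we have $k/N\to0$ as $k\to\infty$. So \eqref{eq-loss} gives $\dfs(C')\le h/l$ and $\dpd(C')\le h/(2l)$. Finally, $h/l\to d$ as $\epsilon\to0$.
\end{proof}

\begin{remark}[reversal bit by bit]
The normality lemmas of \cite{dn} reverse blocks, while the gambler there reverses bits. Theorem \ref{thm-main} also holds under the second reading, in which the blocks of $\overline{x_k}$ come from the set $A'$ of mirror images of blocks of $A$. The proof of Lemma \ref{lem-lower} is unchanged, and $P$ simply bets on the mirror image of its top block.

For $G$, use two states, one for each of the sets $A$ and $A'$. The gambler stakes $(1-\epsilon)/K$ on each block of its current set, spreads $\epsilon$ evenly over all other blocks, and changes state when one of those other blocks appears. This happens at most once in each of $x_k$, $c$ and $\overline{x_k}$. Hence $L_G(C'_n)\le 2Nh+3k\bigl(l+\log(1/\epsilon)\bigr)$ at the end of stage $k$, and the limit is the same.
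\end{remark}

\end{document}
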